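# Sorting by degree and the √n barrier for hidden cliques

Claude

*Autonomous unpublished manuscript*

Algorithms that search for a hidden $k$-clique in a random $n$-vertex graph often begin by ranking the vertices, and the simplest ranking is by degree. We show what it would take to improve on it. Let $\log^2 n\le k=o(\sqrt n)$, and let $t\le n/2$ satisfy $k\sqrt{\log(n/t)}=O(\sqrt n)$. Suppose that a polynomial time algorithm selects $t$ vertices, and that its bias towards or away from the clique exceeds that of the degree order by a factor of $1+\epsilon$. Then for infinitely many $m$, hidden cliques of size $o(\sqrt m)$ in $m$-vertex graphs can be found in polynomial time. Hence, unless this is possible, the vertex that the algorithm of Feige and Ron deletes first is an asymptotically optimal choice when $\log^2 n\le k=O(\sqrt{n/\log n})$. We also show, for all $\log^2 n\le k\le\sqrt n$, that naming a single vertex that is polynomially more likely, or polynomially less likely, than a random vertex to be in the clique suffices for finding entire hidden cliques of size $O(k)$ in $n$-vertex graphs.

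**Keywords:** random graphs, hidden clique, average case reductions

## 1 Introduction

Let $G(n,k)$ be the following distribution on graphs with $n$ vertices. A uniformly random set $K$ of $k$ vertices is made into a clique, and each of the other pairs becomes an edge according to an independent fair coin. Thus $G(n,0)$ is the usual random graph. The hidden clique problem of Jerrum (1992) and Kučera (1995) asks to find $K$, given the graph.

Kučera (1995) showed that the degrees identify $K$ once $k$ is a large multiple of $\sqrt{n\log n}$. Alon et al. (1998) gave a polynomial time spectral algorithm that succeeds with high probability when $k\ge10\sqrt n$. They also showed that guessing a few vertices of $K$, and passing to their common neighbors, replaces 10 by any positive constant at the cost of a larger exponent in the running time.

Feige and Ron (2010) returned to degrees. Their Low Degree Removal algorithm (LDR) repeatedly deletes a vertex of minimum degree. It runs in linear time, and finds $K$ with probability at least $2/3$ when $k$ is a large multiple of $\sqrt n$. Dekel et al. (2014) reached $1.261\sqrt n$ in linear time, Deshpande and Montanari (2015) reached $(1+\epsilon)\sqrt{n/e}$ in nearly linear time, and Kunisky and Mao (2026) improved the tradeoff between the constant and the running time. No polynomial time algorithm is known for $k=o(\sqrt n)$.

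Feige and Ron also asked which intermediate goals would suffice for finding $K$. They listed six, including finding one vertex of $K$, finding a short list that meets $K$, and finding one vertex outside $K$. They pointed out an obstacle to using such a subroutine repeatedly: its answers depend on the graph, so the instance that remains after acting on them is no longer random. The obstacle is most serious for the removal of single vertices, which needs to be repeated almost $n$ times.

The closest earlier results concern the distinguishing problem. Alon et al. (2007) reduced finding $K$ to distinguishing $G(n,k)$ from $G(n,0)$ with very small error. Hirahara and Shimizu (2023, 2024) developed hardness amplification for the problem, and proved that many search and decision versions of the hidden clique conjecture are equivalent. Nagda and Raghavendra (2025) proved, assuming hardness for $k=n^{1/2-\Omega(1)}$, that counting edges is an asymptotically optimal efficient distinguisher in that range. These equivalence and optimality theorems are formulated with a polynomial gap between $k$ and $\sqrt n$, which leaves room for polynomial losses in the reductions. When $k=\sqrt n/\log n$ there is no such room.

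### 1.1 Our results

A *selector* is a randomized algorithm that outputs exactly $t$ vertices on every $n$-vertex graph, where $1\le t\le n/2$. The *enrichment* of a selector $A$ on $G(n,k)$ is
$$\alpha=\frac{E\,|A(G)\cap K|}{tk/n},$$
and its *bias* is $|\log\alpha|$. A random set has bias 0. Logarithms are natural, and asymptotic statements refer to an arbitrary infinite sequence of values of $n$.

Let $h(a)$ be the mean of a standard normal variable, conditioned on lying in the top $a$ fraction of its distribution. Then $h(1/2)=\sqrt{2/\pi}$, and $h(a)\sim\sqrt{2\log(1/a)}$ as $a\to0$. Put
$$\beta=\frac{k}{\sqrt n}\,h(t/n).$$

**Proposition 1** *Let $\log^2n\le k=o(\sqrt n)$ and $\beta=O(1)$. Selecting the $t$ vertices of highest degree gives $\log\alpha=(1+o(1))\beta$. Selecting the $t$ vertices of lowest degree gives $\log\alpha=-(1+o(1))\beta$.*

Our main theorem says that any constant factor improvement of this bias breaks the $\sqrt n$ barrier.

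**Theorem 2** *There is an absolute constant $C$ for which the following holds. Let $\log^2n\le k=o(\sqrt n)$ and $\beta=O(1)$. Suppose that a polynomial time selector has bias at least $(1+\epsilon)\beta$ for a fixed $\epsilon>0$. Then for some $m$ with $n^{\Omega(1)}\le m\le n$ and $k=o(\sqrt m)$, a randomized polynomial time algorithm finds the hidden clique in $G(m,Ck)$ with high probability. If $k\le n^{1/2-\delta}$ for a fixed $\delta>0$, then $Ck\le m^{1/2-\delta/9}$.*

For $t=\Theta(n)$, the condition $\beta=O(1)$ is automatic. For $t=1$, it means $k=O(\sqrt{n/\log n})$. When the bias is large we need no such condition, and the reduction loses only a constant factor.

**Theorem 3** *For every $\epsilon>0$ there is a constant $C_\epsilon$ for which the following holds. Let $\log^2n\le k\le\sqrt n$. Suppose that a polynomial time selector has $\alpha\ge n^\epsilon$ or $\alpha\le n^{-\epsilon}$. Then for every $\kappa\ge C_\epsilon k$, a randomized polynomial time algorithm finds the hidden clique in $G(n,\kappa)$ with high probability.*

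In both theorems the selector is a black box, and its guarantee is needed only in expectation and only at clique size exactly $k$. The proofs also show that several forms of the $o(\sqrt n)$ question coincide.

**Corollary 4** *Call a task feasible if a randomized polynomial time algorithm performs it along some infinite sequence of pairs $(n,k)$ with $\log^2n\le k=o(\sqrt n)$. If one of the following tasks is feasible, then all are.*

*(a) Find $K$ with high probability.*

*(b) Find $K$ with probability $n^{-O(1)}$.*

*(c) Distinguish $G(n,k)$ from $G(n,0)$ with advantage $\Omega(k/\sqrt n)$.*

*(d) Select $\lfloor n/2\rfloor$ vertices with $\alpha\le1-(\sqrt{2/\pi}+\epsilon)k/\sqrt n$, for a fixed $\epsilon>0$.*

These results are reductions, and we do not prove that task (a) is infeasible. We leave open whether Theorem 2 extends to $\beta\to\infty$.

Section 2 relates the theorems to the list of Feige and Ron. Section 3 presents an algorithm that finds cliques using a lopsided distinguishing test. Section 4 builds such tests from selectors. Proposition 1 is proved in the appendix.

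## 2 What is a single vertex worth?

Let the *barrier hypothesis* be the assertion that task (a) is infeasible. Assume that $\log^2n\le k\le\sqrt n$. We go through the approaches of Feige and Ron (2010), using their numbering.

1. *A vertex of $K$, or a set that lies mostly in $K$ (approaches 1, 2 and 3).* Constant success probability gives $\alpha=\Omega(n/k)$, so Theorem 3 applies. The vertices need not be random members of $K$.

2. *A list that meets $K$ (approach 4).* Feige and Ron suggested that a list of size $\log n$ should suffice when $k=\sqrt n/\log n$. By Theorem 3, it suffices to have a list of size $n^{1-\epsilon}/k$ that meets $K$ with constant probability. A random list of size $n/k$ already has this property.

3. *A vertex outside $K$ (approaches 5 and 6).* Error probability $n^{-\epsilon}k/n$ suffices, again by Theorem 3.

4. *A vertex that is only somewhat safer than a random one.* Let $k\sim x\sqrt{n/\log n}$ for a constant $x>0$. The first vertex deleted by LDR belongs to $K$ with probability $(e^{-\sqrt2x}+o(1))k/n$. Under the barrier hypothesis, no polynomial time rule achieves a smaller constant.

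5. *Many removals.* A removal algorithm that is stopped when $t$ vertices remain is a selector, however often it sorted the vertices on the way. Under the barrier hypothesis, for $k=o(\sqrt n)$ and $t=\Theta(n)$, its bias is at most $1+o(1)$ times that of a single sort by degree.

The factor $C_\epsilon$ in the first three items can be removed if $k=\lceil n^c\rceil$ for a fixed $0<c<1/2$ and the selector works for all large $n$. Guessing a constant number of clique vertices, as in Alon et al. (1998), reduces $n$ by any desired constant factor and barely changes $k$.

## 3 The Pad, Score and Complete algorithm

To *pad* a graph to $N$ vertices, add new vertices, toss a fair coin for every pair that contains a new vertex, and relabel at random. This maps $G(j,k)$ to $G(N,k)$. A *test* is a randomized algorithm that accepts or rejects a graph. We identify a test with its acceptance probability $f$. By relabeling its input at random, we make $f$ invariant under isomorphism. For a test $f$ on $N$ vertices and a graph $H$ with at most $N$ vertices, let
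$$F(H)=E\,f(H\text{ padded to }N\text{ vertices}).$$

The real numbers that our algorithms need are expectations of variables in $[0,1]$ that can be sampled in polynomial time. They can be estimated to any inverse polynomial accuracy with failure probability $e^{-n}$, which we ignore. Every decision below is stated with two thresholds at inverse polynomial distance, and between the thresholds either outcome is allowed. Integer parameters need not be known, since one can try all values and keep the largest clique found.

**Proposition 5** *Fix an integer $D\ge1$, and put $r=40D$ and $C=18(r+1)^2$. Let $m\le n$ and $k\ge\frac12\log^2n$. Let $B\le n$ tend to infinity, with $m\le k^2B^D$. Suppose that a test $f$, running in time polynomial in $n$, accepts $G(m,k)$ with probability $p$ and $G(m,0)$ with probability $q$, where*
$$w=\max(p,q)\ge B^{-D}\qquad\text{and}\qquad\min(p,q)\le w/B.$$
*Then whenever $Ck\le\kappa\le M\le4m$, the hidden clique in $G(M,\kappa)$ can be found with high probability in time polynomial in $n$.*

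Put $m_0=\lfloor m/(8D)\rfloor$ and $\rho=1/(3(r+1))$. The algorithm, which we call PSC, uses an auxiliary test $g$ on $m_0$ vertices.

**The prefix test $g$.**

1. Order the vertices at random. For $0\le j\le m_0$, let $F_j$ be the value of $F$ on the subgraph induced by the first $j$ vertices.
2. Let $F^*=\max_jF_j$ if $p>q$, and $F^*=\min_jF_j$ if $p<q$.
3. Accept if $F^*\ge w/2$. Reject if $F^*\le w/4$.

The *score* $s(H)$ of a graph $H$ with at most $m_0$ vertices is the acceptance probability of the following experiment: keep each vertex independently with probability $\rho$, pad to $m_0$ vertices, and apply $g$.

**The scoring phase.**

1. Split the vertices of the input at random into parts $V_0,\dots,V_r$ whose sizes differ by at most one. Each part has at most $m_0$ vertices.
2. For $v\in V_0$ and $1\le i\le r$, let $H_i(v)$ be the subgraph induced by the non-neighbors of $v$ in $V_i$.
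3. Call $v$ *high* if $s(H_i(v))\ge2B^{-3/4}$ for all $i$. Call it *low* if $s(H_i(v))\le B^{-3/4}$ for some $i$.
4. Let $W$ be the set of low vertices if $p>q$, and the set of high vertices if $p<q$.

**The completion phase.**

1. Guess $\kappa'=|W\cap K|$, and pad the subgraph induced by $W$ to $\lfloor\kappa'^2/100\rfloor$ vertices.
2. Run the algorithm of Alon et al. (1998) on this graph.
3. Return the clique that it finds, together with its common neighbors in the input graph.

### 3.1 Intuition

PSC never feeds $f$ a graph that was shaped by earlier answers of $f$. This is how it avoids the loss of randomness noted by Feige and Ron.

The non-neighbors of a vertex of $K$ contain no vertex of $K$, whereas the non-neighbors of any other vertex contain about half of $K$. This observation is the basis of the reduction of Alon et al. (2007). To use it here we must overcome two difficulties.

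First, $f$ is known to work only at clique size exactly $k$. If the clique is larger, some prefix contains exactly $k$ of its vertices. A union bound over all prefixes would be too costly, since $B$ may grow arbitrarily slowly. But on a random graph the values $F_j$ form a martingale, so all prefixes can be examined at the price of one.

Second, $f$ might be informative only on rare graphs. Replacing all but a constant fraction of the vertices by new ones spreads its information over almost all graphs. Reverse hypercontractivity makes this precise.

Padding, and the use of its concentration properties, come from the embedding reduction of Hirahara and Shimizu (2023, 2024). Resampling of vertices is used by Nagda and Raghavendra (2025). Keeping the edges inside $V_0$ unexposed follows Dekel et al. (2014).

### 3.2 Analysis

Let $\phi(x)=x\log x-x+1$. This function is convex and nonnegative on $[0,\infty)$. The *deficit* of a distribution on bit strings is its relative entropy with respect to the uniform distribution. If the density is $\xi$, the deficit is $E\,\phi(\xi)$.

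We use Shearer's inequality (Chung et al., 1986) in the following form. If a random set of coordinates contains each coordinate with probability at most $\lambda$, then the expected deficit of the marginal on this set is at most $\lambda$ times the full deficit. Indeed, the deficit is the sum of the nonnegative terms $\log2-H(X_e\mid\text{earlier coordinates})$, and dropping some of the conditioning only decreases a term.

**Lemma 6** *Let $f$ be an invariant function from $N$-vertex graphs to $[0,1]$, with mean $w>0$ on $G(N,k)$. Let $H\sim G(j,k)$, where $j\le\theta N$ and $\theta<1$. Then $E\,F(H)=w$ and*
$$E\,\phi(F(H)/w)\le\theta\log(1/w).$$
*If $k=0$, then $\theta$ can be replaced by $\theta^2$.*

**Proof:** Fix $K$, and view the graph as a uniform string indexed by the pairs not inside $K$. The distribution with density $f/w$ has deficit at most $\log(1/w)$. Let $U$ be a random set of $j$ vertices that contains $K$. The marginal on the pairs inside $U$ has density $F/w$. By invariance, its deficit is $E\,\phi(F(H)/w)$ for every $U$. Each coordinate has an endpoint outside $K$, and so it lies inside $U$ with probability at most $(j-k)/(N-k)\le\theta$. If $k=0$, this probability is at most $\theta^2$. Apply Shearer's inequality. □

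In the setting of Lemma 6, consider an event determined by $H$. Let $u$ be its probability, and let its *weight* $x$ be the expectation of $F/w$ times its indicator. If $u>0$, Jensen's inequality gives
$$u\,\phi(x/u)\le\theta\log(1/w).\tag{1}$$

Call $G(m_0,0)$ the *null side*, and call the distributions $G(m_0,j)$ with $j\ge k$ the *planted side*. The *high side* is the planted side if $p>q$, and the null side if $p<q$. The other side is the *low side*.

**Lemma 7** *For large $n$, the prefix test accepts with probability at least $B^{-1/3}$ on the high side, and with probability at most $5/B$ on the low side.*

**Proof:** On the null side, $F_0,\dots,F_{m_0}$ is a nonnegative martingale with mean $q$. On the planted side, let $\tau$ be the position of the $k$th clique vertex. Given $\tau$, the first $\tau$ vertices induce $G(\tau,k)$ up to relabeling, so $F_\tau$ has mean $p$.

Consider the low side. If $p>q$, acceptance requires $\max_jF_j>w/4$, which has probability at most $4q/w$ by the maximal inequality. If $p<q$, acceptance requires $F_\tau>w/4$, which has probability at most $4p/w$. Both bounds are at most $4/B$.

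On the high side we exhibit an event of weight at least $1/2$ that forces acceptance. If $p>q$, condition on $\tau$ and take the event $F_\tau\ge w/2$, with weights given by $F_\tau/w$. Its complement has weight at most $1/2$. If $p<q$, take the event $\min_jF_j\ge w/2$, with weights given by $F_{m_0}/w$. Stopping the martingale when it first falls below $w/2$ shows that the complement again has weight at most $1/2$.

For $x\ge1/2$ we have $u\phi(x/u)\ge\frac12\log(1/u)-1$. Hence (1), with $\theta=1/(8D)$, gives $\log(1/u)\le\frac14\log B+2$. □

The next lemma uses Theorem 1.10 of Mossel et al. (2013), in the following form. Let $T_\tau=e^{-\tau\mathcal L}$ be a reversible Markov semigroup on a finite probability space. Write $\mathrm{Ent}(\xi)=E[\xi\log\xi]-E\xi\log E\xi$. Suppose that $\mathrm{Ent}(\xi)\le E[\xi\,\mathcal L\log\xi]$ for all positive $\xi$. Then for all positive $\xi$,
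$$\|T_\tau\xi\|_y\ge\|\xi\|_x\qquad\text{whenever }y<x<1\text{ and }\tau\ge\log\frac{1-y}{1-x},\tag{2}$$
where $\|\xi\|_x=(E\xi^x)^{1/x}$. By taking limits, (2) extends to nonnegative $\xi$.

For graphs on $\ell\le m_0$ vertices, we count $G(\ell,0)$ as null and $G(\ell,j)$ with $j\ge2k/\rho$ as planted.

**Lemma 8** *If $H$ is drawn from the high side, then $\Pr[s(H)<2B^{-3/4}]\le(4B^{-1/4})^r$. If $H$ is drawn from the low side, then $\Pr[s(H)>B^{-3/4}]\le6B^{-1/4}$.*

**Proof:** Fix the hidden clique of $H$, which is empty in the null case. Let $J$ be the set of its vertices that are kept in the experiment defining $s(H)$. Call $J$ *good* if $|J|\ge k$ or if we are in the null case. By the Chernoff bound, $J$ fails to be good with probability at most $e^{-k/4}\le1/B$. On the low side, Lemma 7 therefore gives $E\,s(H)\le6/B$, and Markov's inequality applies.

On the high side, fix a good $J$, and let $s_J(H)$ be the acceptance probability given $J$. Extend the set of non-clique vertices of $H$ by new vertices to a set $U$ of size $m_0-|J|$. Consider the uniform distribution on the graphs on $J\cup U$ in which $J$ is a clique. By Lemma 7, $g$ has mean at least $B^{-1/3}$ on this space.

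For $v\in U$, let $E_v$ average over all pairs that contain $v$, and put $\mathcal L=\sum_{v\in U}(I-E_v)$. Every coordinate has an endpoint in $U$. So Shearer's inequality gives $\sum_v\mathrm{Ent}(E_v\xi)\le(|U|-1)\mathrm{Ent}(\xi)$. Together with concavity of the logarithm, this yields
$$\mathrm{Ent}(\xi)\le\sum_vE[\xi(\log\xi-\log E_v\xi)]\le E[\xi\,\mathcal L\log\xi].$$
Apply (2) with $x=2/3$, $y=-r$ and $e^{-\tau}=\rho$. Since $g^{2/3}\ge g$,
$$\|T_\tau g\|_{-r}\ge(Eg)^{3/2}\ge B^{-1/2}.$$

The operators $E_v$ commute. Thus $T_\tau$ keeps each vertex of $U$ independently with probability $\rho$, and resamples the pairs that contain any other vertex of $U$. Let $X$ agree with $H$ on the vertices that they share, and have fresh coins elsewhere. Then $X$ is uniform in our space, and $s_J(H)=E[T_\tau g(X)\mid H]$. By convexity, $E\,s_J(H)^{-r}\le B^{r/2}$.

Finally, $s(H)$ is at least half of a weighted average of the $s_J(H)$ over good $J$. By convexity again, $E\,s(H)^{-r}\le2^rB^{r/2}$. Apply Markov's inequality. □

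We can now prove Proposition 5.

**Proof:** With high probability, each part contains at least $0.9\kappa/(r+1)$ vertices of $K$. Condition on such a partition and on $K$.

Fix $v\in V_0$ and expose its edges to the other parts. The graphs $H_1(v),\dots,H_r(v)$ are then independent. If $v\in K$, they are all null. If $v\notin K$, then except with probability $e^{-\Omega(k)}=n^{-\omega(1)}$, each of them has a hidden clique of size at least $\kappa/(3(r+1))\ge2k/\rho$. By Lemma 8, the probability that $v$ belongs to exactly one of $W$ and $K$ is at most
$$r(4B^{-1/4})^r+(6B^{-1/4})^r+n^{-\omega(1)}=O(B^{-10D}).$$
Recall that $M\le4k^2B^D$. By Markov's inequality, with high probability
$$|W\setminus K|=o(k^2)\qquad\text{and}\qquad\kappa'=|W\cap K|=(1-o(1))|V_0\cap K|\ge k.$$
In particular $|W|\le\kappa'^2/100$, so the padding in the completion phase is possible.

The scoring phase reads no pair inside $V_0$. Hence, given $W$ and $K$, the padded graph has distribution $G(\lfloor\kappa'^2/100\rfloor,\kappa')$. The algorithm of Alon et al. (1998) therefore finds $W\cap K$ with high probability. By the Chernoff and union bounds, with high probability no vertex outside $K$ is adjacent to more than two thirds of $V_0\cap K$. So the last step returns exactly $K$. □

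## 4 From selectors to tests

Throughout this section $\mu=k/\sqrt n$, $a=t/n$ and $h=h(a)$, so that $\beta=\mu h$. Note that $h=\Theta(\sqrt{\log(e/a)})$.

### 4.1 Weak tests

The selector of Theorem 2 will supply a test whose two acceptance probabilities may be very close. We separate them by exploiting the difference between $\theta$ and $\theta^2$ in Lemma 6. After padding, $F$ is much more tightly concentrated on random graphs than the bound for planted graphs indicates.

**Proposition 9** *Let $\log^2n\le k=o(\sqrt n)$ and $0\le\gamma=O(1)$. Put*
$$\nu=\mu^{1/4}+\frac{\gamma}{\sqrt{\log(1/\mu)}},\qquad m=\lfloor k^2/\nu\rfloor.$$
*Let $n/3\le N\le n$ and $k'\in\{k-1,k\}$. Suppose that a polynomial time test accepts $G(N,k')$ and $G(N,0)$ with probabilities $p$ and $q$. Put $w=\max(p,q)$ and $\Lambda=\log(e/w)$. Assume that for a fixed $c>0$,*
$$w\ge n^{-2},\qquad\mu\sqrt\Lambda=O(\gamma+\sqrt\mu),\qquad|p-q|\ge c\mu\sqrt\Lambda\,w.$$
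*Then the hidden clique in $G(m,Ck)$ can be found with high probability in time polynomial in $n$, where $C$ is an absolute constant.*

**Proof:** Define a new test on $m$ vertices. It accepts if $|F-q|\ge|p-q|/2$, and rejects if $|F-q|\le|p-q|/4$. Let $p'$ and $q'$ be its acceptance probabilities on $G(m,k')$ and $G(m,0)$. Put $\eta=c\mu\sqrt\Lambda\le1$ and $\theta=m/N$. Then $\theta=\Theta(\mu^2/\nu)=o(1)$.

The two conditions defining the new test do not change if $f$ is replaced by $(f+w)/2$. We make this replacement in the analysis. Now $p,q\in[w/2,w]$ and $|p-q|\ge\eta w/2$, and both $\log(1/p)$ and $\log(1/q)$ are at most $\Lambda$. We use the elementary inequalities
$$\phi(1+y)\ge\frac{y^2}3\quad(|y|\le1),\qquad\phi(1+y)\ge\frac{|y|}2\log(1+|y|)\quad(y\ge-1).$$

On $G(m,0)$, acceptance requires $|F/q-1|\ge\eta/8$, and hence $\phi(F/q)\ge\eta^2/192$. By Lemma 6,
$$q'\le192\,\theta^2\Lambda/\eta^2=O(\mu^2/\nu^2)=O(\mu^{3/2}).$$

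On $G(m,k')$, consider the event that $F$ is at least as close to $p$ as to $q$. This event forces acceptance. Its probability $u$ is positive because $EF=p$. Let $x$ be its weight. Outside the event, $F/p-1$ has a fixed sign and absolute value at least $\eta/4$. Since $F/p-1$ has mean zero, $|x-u|\ge(1-u)\eta/4$. If $u\le1/2$, then (1) gives
$$\frac\eta{16}\log\Big(1+\frac\eta{8u}\Big)\le\theta\Lambda.$$
Using $e^y-1\le ye^y$, we obtain
$$u\ge\frac{\eta^2}{128\,\theta\Lambda}\,e^{-16\theta\Lambda/\eta}.$$
The first factor is $\Theta(\nu)=\Omega(\mu^{1/4})$. In the exponent, $\theta\Lambda/\eta=O(\mu\sqrt\Lambda/\nu)=O(\sqrt{\log(1/\mu)})$. So, whether or not $u\le1/2$, we have $p'\ge\mu^{1/3}$ for large $n$.

It follows that $q'\le\mu p'$. Also $m\le k^2\mu^{-1/4}\le k'^2/\mu$. Apply Proposition 5 to the new test, with clique size $k'$, $D=1$ and $B=1/\mu$. □

### 4.2 The contribution of the degree

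Let $Q$ be the distribution of the degree of a vertex in $G(n,0)$. Let $P$ be the distribution of the degree of a clique vertex in $G(n,k)$. For a degree $d$, write $z=(2d-n+1)/\sqrt{n-1}$ and $L=P(d)/Q(d)$. Then
$$L=\prod_{i=0}^{k-2}\frac{2(d-i)}{n-1-i}=\prod_{i=0}^{k-2}\Big(1+\frac{z\sqrt{n-1}-i}{n-1-i}\Big).$$
Suppose that $\frac12\log^2n\le k\le\sqrt n$ and $|z|\le\log n$. The logarithm of each factor is $z/\sqrt n+O(k/n)$, and so
$$\log L=\mu z+O(\mu^2+\mu/\log n).\tag{3}$$
Degrees with $|z|>\log n$ have probability $n^{-\omega(1)}$ under both $P$ and $Q$. They are negligible in all the estimates below.

**Lemma 10** *Let $\frac12\log^2n\le k=o(\sqrt n)$ and $\beta=O(1)$. If a distribution $\pi$ on degrees satisfies $\pi\le(1+o(1))Q/a$, then $|\log E_\pi L|\le(1+o(1))\beta$.*

**Proof:** By passing to subsequences, we may assume that $a$ converges. We use the tail bound $Q(|z|>x)\le2e^{-x^2/2}$.

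Suppose first that the limit of $a$ is positive. Then $\pi/Q$ is bounded, and (3) gives
$$E_\pi L=1+\mu E_\pi z+o(\mu).\tag{4}$$
The quantity $|E_\pi z|$ is largest when $\pi$ fills one tail of $Q$. By the central limit theorem, it is at most $h+o(1)$.

Now suppose that $a\to0$, and fix $\delta>0$. By (3), $|L-1|\le2\mu(1+|z|)e^{\mu|z|}$. Since $\mu h=O(1)$ and $h\sim\sqrt{2\log(1/a)}$, the tail bound gives
$$E_\pi\big[\,|L-1|\,;\ |z|>(1+\delta)h\big]\le\mu a^{(1+\delta)^2-1-o(1)}+n^{-\omega(1)}=o(\beta).\tag{5}$$
For all other degrees, $|\log L|\le(1+2\delta)\beta$. Hence $E_\pi L$ lies within $o(\beta)$ of the interval $[e^{-(1+2\delta)\beta},e^{(1+2\delta)\beta}]$. The lemma follows because $\beta=O(1)$ and $\delta$ is arbitrary. □

### 4.3 Proofs of the theorems

Relabel the input of the selector at random, which does not change $\alpha$. Fix a vertex $v$. Let $a_d$ be the probability that $v$ is selected in $G(n,0)$, given that its degree is $d$. Let $b_d$ be the probability that $v$ is selected in $G(n,k)$, given that $v\in K$ and that its degree is $d$. By symmetry,
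$$\sum_dQ(d)a_d=a,\qquad\sum_dP(d)b_d=\alpha a.$$

Define a test $f_d$ on $d$ vertices as follows. Add a vertex $v$ adjacent to the whole input, and $n-1-d$ further vertices not adjacent to $v$. Toss coins for all undetermined pairs, and accept if the selector picks $v$. Given that $v\in K$ and given its neighborhood, $K\setminus\{v\}$ is a uniformly random $(k-1)$-subset of that neighborhood. Therefore $f_d$ accepts $G(d,0)$ with probability $a_d$, and it accepts $G(d,k-1)$ with probability $b_d$.

We can now prove Theorem 2. The point is that bias which the degree does not explain must be visible in one of the tests $f_d$.

**Proof:** Put $b=\alpha a$, $b^*=\sum_dP(d)a_d$ and $\sigma=b+b^*$. Lemma 10, applied to $\pi(d)=Q(d)a_d/a$, gives $|\log(b^*/a)|\le(1+o(1))\beta$. Hence $\sigma=\Omega(a)$ and $|\log(b/b^*)|\ge\epsilon\beta/2$. Since $\beta=O(1)$,
$$|b-b^*|\ge\tanh(\epsilon\beta/4)\,\sigma=\Omega(\beta\sigma).\tag{6}$$

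Let $w_d=\max(a_d,b_d)$ and $\psi(w)=w\sqrt{\log(e/w)}$. The function $\psi$ is increasing and concave on $[0,1]$. We claim that for a small constant $c>0$, some $d\ge n/3$ satisfies
$$w_d\ge\mu^2a\qquad\text{and}\qquad|b_d-a_d|\ge c\mu\,\psi(w_d).$$
Suppose not. The average $\bar w=\sum_dP(d)w_d$ lies in $[\sigma/2,\sigma]$, so $\psi(\bar w)=O(\sigma h)$. By Jensen's inequality,
$$|b-b^*|\le e^{-\Omega(n)}+\mu^2a+c\mu\,\psi(\bar w)=(o(1)+O(c))\beta\sigma.$$
For small $c$ this contradicts (6), which proves the claim.

For this $d$ we have $w_d\ge n^{-2}$ and $\log(e/w_d)\le\log(e/a)+2\log(1/\mu)$. Thus $\mu\sqrt{\log(e/w_d)}=O(\beta+\sqrt\mu)$. Proposition 9 applies to $f_d$, with $N=d$, $k'=k-1$ and $\gamma=\beta$.

It remains to check the size of $m$. Since $\mu^{1/4}\le\nu=o(1)$, we have $k=o(\sqrt m)$ and $m\le n$. If $k\le n^{1/2-\delta}$, then $\nu\le2n^{-\delta/4}$, which gives $Ck\le m^{1/2-\delta/9}$ for large $n$. If $k\le n^{1/4}$, the same bound on $\nu$ gives $m\ge n^{1/16}$. Otherwise $m\ge k^2\ge\sqrt n$. So the running time is polynomial in $m$. □

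Next we prove Theorem 3.

**Proof:** Assume that $\epsilon\le1$, and let $m=\lfloor n/3\rfloor$. Define a test on $m$ vertices that draws $d$ from $Q$, rejects if $d<m$, and otherwise pads its input to $d$ vertices and applies $f_d$. Its acceptance probabilities on $G(m,0)$ and $G(m,k-1)$ are
$$q=\sum_{d\ge m}Q(d)a_d=(1-o(1))a,\qquad p=\sum_{d\ge m}Q(d)b_d.$$
By (3), $|\log L|=o(\log n)$ when $|z|\le3\sqrt{\log n}$. The remaining degrees have probability at most $n^{-3}$ under both $P$ and $Q$. Hence
$$n^{-o(1)}(\alpha a-n^{-3})\le p\le n^{o(1)}\alpha a+n^{-3}.$$
Since $a\ge1/n$, one of $p$ and $q$ exceeds the other by a factor of at least $n^{\epsilon/2}$, and $\max(p,q)\ge n^{-2}$. Apply Proposition 5 with clique size $k-1$, $B=n^{\epsilon/2}$, $D=\lceil4/\epsilon\rceil$ and $M=n$. □

Finally, we prove Corollary 4.

**Proof:** The probability that $G(n,0)$ contains a $k$-clique is $n^{-\omega(1)}$. So (a) implies (c), and it clearly implies (b). It also implies (d), because selecting vertices outside the clique found gives $\alpha=o(1)$.

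Given (b), consider the test that accepts when the algorithm outputs a $k$-clique. It satisfies Proposition 5 with $m=B=n$ and a constant $D$. Given (c), the distinguisher has $w\ge|p-q|=\Omega(\mu)$. Since $\psi(w)\le1$ and $\Lambda=O(\log(1/\mu))$, it satisfies Proposition 9 with $\gamma=0$. Given (d), Theorem 2 applies. In each case we obtain (a). □

## A Does sorting by degree attain the bound?

Here we prove Proposition 1. We treat the lowest degrees. The argument for the highest degrees is the same with the order reversed. By symmetry, breaking ties at random and breaking them by index give the same enrichment, so we break them at random.

**Proof:** Let $b_d$ be as in Section 4.3. Let $c_d$ be the probability that $v$ is selected in $G(n,k-1)$, given that $v$ is outside the clique and has degree $d$. In both experiments, $G-v$ has distribution $G(n-1,k-1)$ and is independent of the degree of $v$.

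Let $Y$ be the $t$th smallest degree in $G-v$. The vertex $v$ is selected if $d<Y$, and it is not selected if $d>Y+1$. So both $b_d$ and $c_d$ lie between $\Pr[Y>d]$ and $\Pr[Y>d-2]$. For $|z|\le\log n$,
$$P(d+2)/P(d)=1+O(\log n/\sqrt n)=1+o(\mu).$$
It follows that
$$\alpha a=(1+o(\mu))\sum_dP(d)c_d\pm n^{-\omega(1)}.$$

Let $a'=\sum_dQ(d)c_d$. This is the probability that a given non-clique vertex is selected, so $a'\le t/(n-k+1)$. Increasing the $c_d$ until equality holds and applying Lemma 10 shows that $\alpha=O(1)$. The same argument applies with $k-1$ in place of $k$. Counting the selected vertices in $G(n,k-1)$ then gives $t=(n-k+1)a'+O(ka)$, and so $a'=(1+o(\mu))a$. Therefore
$$\alpha=(1+o(\mu))E_\pi L,\qquad\text{where }\pi(d)=Q(d)c_d/a'.$$
Here $\pi$ is the distribution of the degree of a non-clique vertex, given that it is selected. It satisfies the hypothesis of Lemma 10.

Assume again that $a$ converges, and fix a small $\delta>0$. If the limit is positive, let $x$ be the $(1+\delta)a$ quantile of the standard normal distribution. If $a\to0$, let $x=-(1-\delta)h$, so that $Q(z\le x)=a^{(1-\delta)^2+o(1)}$.

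In both cases, the expected number of non-clique vertices with $z\le x$ tends to infinity and is at least $(1+\delta/2)t$. The degrees of two such vertices share only one coin, which changes the probability of $z\le x$ by a factor of $1+o(1)$. By Chebyshev's inequality, with high probability at least $t$ vertices have $z\le x$. Hence $\pi(z>x)=o(1)$.

If the limit of $a$ is positive, then this fact for every $\delta$, together with $\pi\le(1+o(1))Q/a$, forces $E_\pi z=-h+o(1)$. Now apply (4).

If $a\to0$, then $\pi$ puts mass $1-o(1)$ on $-(1+\delta)h\le z\le-(1-\delta)h$, where $|\log L+\beta|\le2\delta\beta$. The remaining mass contributes $o(\beta)$ to $E_\pi|L-1|$, by (5) and because $|L-1|=O(\beta)$ for $|z|\le(1+\delta)h$. Letting $\delta$ tend to zero gives $\log\alpha=-(1+o(1))\beta$. □
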